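# Improved Linear Estimators by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

A mean vector is to be estimated from uncorrelated observations of equal variance, under a positive definite quadratic loss. Zhao (1999) gave an explicit family of estimators that dominate a linear estimator whose matrix is asymmetric, or is symmetric with an eigenvalue above 1. A short proof of that theorem is presented. The variances are compared one eigenvector at a time by the triangle inequality, with no trace inequality and no separation into cases. The cases of equal risk, which can occur only at one endpoint of the family, are determined exactly. The same comparison proves the sufficiency half of the Cohen–Rao criterion for admissibility among linear estimators.

KEY WORDS: Admissibility; Linear smoothers; Quadratic loss; Triangle inequality.

## 1. INTRODUCTION

Let $Y$ be a random vector in $\mathbb R^n$ with unknown mean $\theta$ and covariance matrix $\sigma^2I$. An estimator $\hat\theta$ is judged by its risk

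$$R(\hat\theta,\theta)=E_\theta(\hat\theta-\theta)'D(\hat\theta-\theta),$$

where $D$ is symmetric and positive definite. For $D=I$, Cohen (1966) replaced an estimator $MY$ with asymmetric $M$ by one having the same squared bias and smaller variance. Zhao (1999, thm. 1) extended the construction to every $D$, embedded it in a family that trades variance against bias, and used it to improve kernel regression estimators. Admissibility among linear estimators was characterized by Cohen (1966), Rao (1976), and, in more general models, LaMotte (1982). Eldar (2006) obtained dominating estimators by convex optimization.

The substance of Zhao's theorem is the reduction in variance. Both Cohen and Zhao derived it from the inequality

$$\operatorname{tr}\{(A'A)^{1/2}\}\ge \operatorname{tr}(A) \tag{1}$$

and the conditions under which it is strict; see also the textbook account by Johnstone (2019, chap. 2).

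This article replaces that argument with a geometric one. Let $G$ be the symmetric matrix that Zhao constructed to have the same squared bias as $M$, and let $v$ be an eigenvector of $G$. Equality of the squared biases puts $Mv$ and $Gv$ on the same sphere about $v$, in the norm of the loss. But $Gv$ is the point of that sphere nearest the origin, so it is no longer than $Mv$. The variances are the sums of these squared lengths over an orthonormal eigenbasis.

The estimators are Zhao's, as are the elementary observations in steps 1 and 3 of the proof below. The contribution here is the variance comparison in step 2, which has a relative in optimal transport. There the same matrix formula gives the closest coupling of two random vectors with prescribed covariances (Olkin and Pukelsheim 1982), and the cost of a coupling can be bounded below one coordinate at a time in an orthonormal basis (Cuesta-Albertos, Matrán-Bea, and Tuero-Díaz 1996). None of the cited results is assumed.

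Section 2 contains the theorem, its proof, and the admissibility criterion. Section 3 records the consequence for regression smoothers. Section 4 works through a small example.

## 2. BETTER LINEAR ESTIMATORS OF A MULTIVARIATE MEAN

The factor $\sigma^2>0$ multiplies all variance terms alike, so take $\sigma^2=1$. Write $\|x\|=(x'Dx)^{1/2}$ for the norm of the loss. The word *orthonormal* always refers to the ordinary inner product. For any $n\times n$ matrix $L$ and any orthonormal basis $v_1,\dots,v_n$, the risk of $LY$ is the sum of

$$\operatorname{var}(L)=\operatorname{tr}(L'DL)=\sum_{i=1}^n\|Lv_i\|^2
\qquad\text{and}\qquad
\operatorname{bias}^2(L,\theta)=\|\theta-L\theta\|^2. \tag{2}$$

Given $M$, Zhao's family is

$$G_\gamma=I-\gamma P,\qquad
P=D^{-1/2}\big[D^{1/2}(I-M)'D(I-M)D^{1/2}\big]^{1/2}D^{-1/2}, \tag{3}$$

where all square roots are symmetric and positive semidefinite.

**Theorem 1** (Zhao 1999). *Suppose that $M$ is asymmetric, or is symmetric with an eigenvalue greater than 1. Then every $G_\gamma$ is symmetric, and the equation $\operatorname{var}(G_\gamma)=\operatorname{var}(M)$ has exactly two roots, $\gamma_-<1<\gamma_+$. Put $\gamma_0=\max\{0,\gamma_-\}$, so that $0\le\gamma_0<1$. For $\gamma_0\le\gamma\le1$,*

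$$\operatorname{bias}^2(G_\gamma,\theta)=\gamma^2\operatorname{bias}^2(M,\theta)\quad\text{for all }\theta, \tag{4}$$

$$\operatorname{var}(G_\gamma)\le\operatorname{var}(M),\quad\text{with equality if and only if }\gamma=\gamma_-. \tag{5}$$

*Each of these estimators $G_\gamma Y$ dominates $MY$. More precisely,*

$$R(G_\gamma Y,\theta)<R(MY,\theta) \tag{6}$$

*for all $\theta$, except that the risks are equal when both $\gamma=\gamma_-$ and $M\theta=\theta$.*

*Proof.*

1\. By (3), $P$ is symmetric and positive semidefinite, and $PDP=(I-M)'D(I-M)$. Thus $G_\gamma$ is symmetric and

$$\|P\theta\|=\|\theta-M\theta\|\quad\text{for all }\theta. \tag{7}$$

Since $\theta-G_\gamma\theta=\gamma P\theta$, this proves (4).

2\. The matrix $G=G_1=I-P$ is symmetric with no eigenvalue above 1, so $G\ne M$. Let $Gv=\lambda v$ with $v\neq0$. Then (7) gives $\|v-Mv\|=(1-\lambda)\|v\|$, and by the triangle inequality

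$$\|Mv\|\ \ge\ \Big|\,\|v\|-\|v-Mv\|\,\Big|\ =\ |\lambda|\,\|v\|\ =\ \|Gv\|. \tag{8}$$

The norm comes from an inner product, so equality requires $v-Mv$ to be a nonnegative multiple of $v$. Its length then forces $v-Mv=(1-\lambda)v$; that is, $Mv=Gv$. Because $M\ne G$, this cannot happen for every vector of a basis. Squaring (8) and summing over an orthonormal eigenbasis of $G$ therefore gives $\operatorname{var}(M)>\operatorname{var}(G)$.

3\. The function $\operatorname{var}(G_\gamma)=\sum_i\|v_i-\gamma Pv_i\|^2$ is quadratic in $\gamma$. Its leading coefficient is positive by (7), since $M\ne I$. At $\gamma=1$ it lies below $\operatorname{var}(M)$. Hence it equals $\operatorname{var}(M)$ at exactly two points $\gamma_-<1<\gamma_+$ and is smaller between them, which is (5).

Adding (4) and (5) gives (6) for $\gamma\ne\gamma_-$. If $\gamma=\gamma_-\in[0,1)$, then the gain in risk is $(1-\gamma^2)\|\theta-M\theta\|^2$. This is positive exactly when $M\theta\neq\theta$, as it is for some $\theta$. ∎

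*Remark 1.* Taking $\gamma=1$, $\gamma=\gamma_0$, and $\gamma_0<\gamma<1$ in (4) and (5) gives displays (7), (8), and (9) of Zhao (1999), including their strictness assertions. Zhao's display (5) states strict inequality of the risks without the exception noted after (6). The exception is necessary: when $\gamma=\gamma_0>0$, the variances agree by definition and both biases vanish at $\theta=0$. Section 4 shows that this case occurs.

*Remark 2.* In place of step 2, the original proof quotes (1) and its strictness conditions as a lemma. It applies the lemma to the auxiliary matrix $D^{1/2}(I-M)D^{1/2}$ to get $\operatorname{tr}(DG)<\operatorname{tr}(DM)$, and then expands the bias identity to convert this into a statement about variances. Strictness is checked separately under each hypothesis on $M$. Here (8) compares the variances directly, and the two hypotheses serve only to say that $M$ differs from $G$ and from $I$. The only matrix theory needed is the spectral theorem, which is already used to define the square roots in (3).

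*Remark 3.* A covariance matrix $\sigma^2\Sigma$, with $\Sigma$ known and positive definite, is handled by the usual change of variables, as in Zhao (1999, thm. 3). Replace $Y$, $M$, and $D$ by $\Sigma^{-1/2}Y$, $\Sigma^{-1/2}M\Sigma^{1/2}$, and $\Sigma^{1/2}D\Sigma^{1/2}$. The eigenvalues of $M$ are unchanged, and the symmetry condition becomes symmetry of $M\Sigma$.

The comparison in step 2 also shows when no linear improvement is possible. The following known result is a by-product and plays no part in the proof of Theorem 1.

**Theorem 2** (Cohen 1966; Rao 1976). *For every positive definite $D$, the estimator $MY$ is admissible among the estimators $LY$ if and only if $M$ is symmetric with all eigenvalues in $[0,1]$.*

*Proof.*

1\. Let $M$ be symmetric with eigenvalues in $[0,1]$, and suppose that the risk of $LY$ nowhere exceeds that of $MY$. Taking $\theta=0$ gives $\operatorname{var}(L)\le\operatorname{var}(M)$. If $Mv=\lambda v$ with $v\ne0$, then taking $\theta=tv$ and $t\to\infty$ gives $\|v-Lv\|\le(1-\lambda)\|v\|$. Hence

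$$\|Lv\|\ge\|v\|-\|v-Lv\|\ge\lambda\|v\|=\|Mv\|.$$

By (2), equality must hold throughout for each vector of an orthonormal eigenbasis of $M$. As after (8), this forces $Lv=Mv$ for each of them, so $L=M$.

2\. For necessity, Theorem 1 leaves only the case of a symmetric $M$ with a negative eigenvalue. Here I use the perturbation of Zhao (1999, thm. 2). Write $M=\sum_i\lambda_iv_iv_i'$ with the $v_i$ orthonormal, and set

$$N=\sum_{\lambda_i<0}|\lambda_i|\,v_iv_i',\qquad H=M+\rho D^{-1}N,$$

where $\rho$ is the smallest eigenvalue of $D$. Since $MN=-N^2$, for $c\in\{0,1\}$ and all $x$,

$$\|cx-Mx\|^2-\|cx-Hx\|^2
=2\rho c\,x'Nx+\rho\,(Nx)'(2I-\rho D^{-1})(Nx)\ \ge\ \rho\,x'N^2x.$$

The case $c=1$ shows that the squared bias does not increase. The case $c=0$, summed over the $v_i$, shows that the variance decreases strictly. Thus $HY$ dominates $MY$. ∎

## 3. APPLICATION TO NONPARAMETRIC REGRESSION

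Suppose that $y_i=m(x_i)+\varepsilon_i$ at fixed design points $x_1,\dots,x_n$, where the errors are uncorrelated with mean 0 and variance $\sigma^2>0$. Measure the accuracy of a fit $\hat m$ by

$$\sum_{i=1}^n d_i\,E\{\hat m(x_i)-m(x_i)\}^2,\qquad d_i>0. \tag{9}$$

**Corollary 1.** *Let a smoother have fitted values $MY$, where $M$ is asymmetric and does not depend on $Y$. Form $G_\gamma$ with $D=\operatorname{diag}(d_i)$. For $\gamma_0<\gamma\le1$, the fit $G_\gamma Y$ has strictly smaller risk (9) for every $m$. Moreover, $G_\gamma\theta=\theta$ if and only if $M\theta=\theta$.*

*Proof.* Apply Theorem 1 with $\theta_i=m(x_i)$. The last assertion follows from (4), because $\gamma>0$. ∎

Thus a smoother that reproduces constants or straight lines at the design points keeps that property when it is improved in this way.

For instance, the Nadaraya–Watson smoother with a symmetric kernel $K$ and a fixed bandwidth $h$ has entries $k_{ij}/s_i$. Here $k_{ij}=K((x_i-x_j)/h)$, and the sums $s_i=\sum_jk_{ij}$ are assumed positive. The corollary applies as soon as $k_{ij}\ne0$ and $s_i\ne s_j$ for one pair $i,j$. Zhao (1999) discussed other smoothers and the size of the gains.

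## 4. AN EXAMPLE WITH $n=2$

Take

$$D=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad
M=\begin{pmatrix}1/2&1/2\\0&1\end{pmatrix}.$$

Formula (3) gives

$$P=\frac14\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad
G=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},$$

and both $MY$ and $GY$ have squared bias $(\theta_1-\theta_2)^2/4$. An orthonormal eigenbasis of $G$ is $v_1=(1,1)'/\sqrt2$, $v_2=(1,-1)'/\sqrt2$. The two instances of (8), after squaring, are

$$\|Mv_1\|^2=2=\|Gv_1\|^2,\qquad \|Mv_2\|^2=\tfrac32>\tfrac12=\|Gv_2\|^2.$$

The variance therefore falls from $7/2$ to $5/2$. The choice of basis matters: for $e=(1,0)'$ the comparison is reversed, since $\|Me\|^2=1/4$ and $\|Ge\|^2=3/4$.

Along the family, $\operatorname{var}(G_\gamma)=2+2(1-\gamma/2)^2$, so $\gamma_0=2-\sqrt3>0$. At this endpoint the variance is again $7/2$ and the squared bias is multiplied by $(2-\sqrt3)^2\approx.072$. The risk is strictly reduced when $\theta_1\ne\theta_2$ and unchanged when $\theta_1=\theta_2$, which is the exception described in Remark 1.
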